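# The Exact Worst-Case Rate of Local Constant Kernel Regression When the Design Density May Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local constant estimators built on higher order kernels converge at nearly parametric rates when the regression and the design density are very smooth and the density is bounded away from zero. We determine what is possible without the lower bound. The regressor is scalar, its density has Besov smoothness $r$ (with third index 1 if $r$ is an integer), and the regression has smoothness above $\max\{r,2\}$. The risk is the squared error integrated against the design over a compact interval. Among all estimators that use the responses, at each point, through one sum with a nonrandom weight function, the best worst-case risk has exact order $n^{-\gamma/(\gamma+1)}$. Here $\gamma=r+2$ for $r\le2$, $\gamma=4$ for $2\le r\le4$, $\gamma=r$ for $4\le r\le6$, and $\gamma=8(r-3)/(r-2)$ for $r\ge6$. Thus no such estimator reaches $n^{-8/9}$, whatever its kernel, denominator or trimming rule. A fixed, even, rapidly decreasing kernel cannot improve on $n^{-6/7}$. For $r>6$ the optimal rate is attained by a combination of three Mynbaev–Martins-Filho kernels whose coefficients change with $n$.

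**Keywords and phrases.** higher order kernels, trimming, vanishing design density, minimax lower bound

**JEL classifications.** C13; C14.

**AMS-MS classifications.** 62G08, 62G20, 62C20.

## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair satisfying

$$Y=m(X)+u,\qquad E[u|X]=0,\qquad Var[u|X]\le\sigma^2, \tag{1}$$

where $X$ has density $f$ on $\mathbb R$. For a kernel $M$ and a bandwidth $h$, put

$$\hat g(x)=\frac1{nh}\sum_{t=1}^nM\Big(\frac{X_t-x}h\Big)Y_t,\qquad \hat f(x)=\frac1{nh}\sum_{t=1}^nM\Big(\frac{X_t-x}h\Big).$$

With $M\ge0$, the ratio $\hat g/\hat f$ is the estimator of Nadaraya (1964) and Watson (1964), abbreviated NW. Lee (2014) takes for $M$ the kernels of Mynbaev and Martins-Filho (2010), which are generated from a seed $K$ by

$$M_k(x)=-\frac1{c_{k,0}}\sum_{|s|=1}^k\frac{c_{k,s}}{|s|}K\Big(\frac xs\Big),\qquad c_{k,s}=(-1)^{s+k}\binom{2k}{s+k}.$$

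When $f$ has Besov smoothness $r<2k$, $m$ is smoother, and $f$ is bounded away from zero, Lee's bounds give a squared error of order $n^{-2r/(2r+1)}$. In Lee's simulations small denominators are handled by replacing $\hat f$ with $\max\{\hat f,\delta\}$. It is natural to ask whether trimming, or any other device, lets the theory dispense with the lower bound on $f$.

If the error is weighted by $f$, as it is in prediction, low density is no obstacle to estimation. On a compact interval, truncated piecewise polynomial least squares attains the usual rate up to a logarithm for every design (Györfi et al. (2002), Chapter 11). Less is known about kernel ratios. The NW estimator attains $n^{-2/3}$ for Lipschitz $m$ and every compactly supported design (Györfi et al. (2002), Chapter 5), but its second order bias involves $f'/f$ (Fan (1992)). The moment bounds of Doukhan and Lang (2009) require a nonnegative kernel. Comte and Marie (2021) allow higher order kernels, but they work on a set where $f$ exceeds a threshold and pay the inverse square of that threshold.

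Two other lines of work are close to ours. Hall et al. (1997) and Gaïffas (2005) find pointwise minimax rates at a zero of $f$, among all estimators. Patschkowski and Rohde (2016) point out that, beyond smoothness two, the variance of a kernel density estimator at a point of low density is no longer governed by the value of the density there. This effect drives our results. We know of no earlier determination of the best rate for kernel ratios over smooth densities that may vanish.

We call $\hat m$ a *generalized local constant estimator* if

$$\hat m(x)=\Phi\big(S(x),x,X_1,\dots,X_n\big),\qquad S(x)=\sum_{t=1}^nW(x,X_t)Y_t, \tag{2}$$

where $W$ and $\Phi$ are nonrandom measurable real functions that may change with $n$. No size, sign or moment condition is placed on $W$. The class contains ratios with kernels of any order, bandwidths depending on location, and ratios of series estimators. The denominator may use its own kernel and may be trimmed or ridged, and the ratio may be clipped. A numerator bandwidth chosen from the data is not covered.

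Our first contribution is the exact order of the best worst-case risk in this class. Under Assumptions 1 and 2 below it is $n^{-\gamma/(\gamma+1)}$, where

$$\gamma=\gamma(r)=\begin{cases}r+2,&0<r\le2,\\4,&2\le r\le4,\\ r,&4\le r\le6,\\ 8(r-3)/(r-2),&r\ge6.\end{cases} \tag{3}$$

The rate $n^{-2r/(2r+1)}$ therefore survives the removal of the lower bound on $f$ if and only if $r\le2$. Since $\gamma<8$, no amount of smoothness yields $n^{-8/9}$.

Our second contribution concerns kernels that do not change with $n$. No even, rapidly decreasing kernel improves on $n^{-6/7}$. For the usual seeds, $k\ge3$ and $r\ge1/3$, the best rate with $M_k$ is $n^{-\beta/(\beta+1)}$, where $\beta=\min\{r,6\}$. If $1/3\le r<4$, every $M_k$ with $k\ge2$ is strictly slower than NW.

Our third contribution is a kernel that passes $n^{-6/7}$ and is rate optimal for $r>6$. It gives $M_k$ small positive second and fourth moments.

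Section 2 gives the assumptions and two facts about smooth functions. Section 3 states the upper and lower bounds. Section 4 explains the exponents through an example, and Section 5 is a summary. Proofs and a table of rates are in the appendices.

## 2 A design density that may vanish

### 2.1 Besov spaces and assumptions

The norm of $\mathcal B^r_{\infty,q}$ is $\|f\|_\infty+\{\int(|z|^{-r}\|\Delta_z^{2d}f\|_\infty)^q\,dz/|z|\}^{1/q}$. Here $\Delta^{2d}_z$ is the finite difference of a fixed order $2d>r$, and the integral becomes a supremum if $q=\infty$. Fix $L>0$ and $\sigma>0$.

**Assumption 1:** $\|f\|_{\mathcal B^r_{\infty,q}}\le L$, where $r>0$ and $1\le q\le\infty$. If $r$ is an integer, $q=1$.

**Assumption 2:** $\|m\|_{\mathcal B^\rho_{\infty,\infty}}\le L$, where $\rho>\max\{r,2\}$.

With $\mathcal G=[-1,1]$, the worst-case risk is

$$\mathcal R(\hat m)=\sup E\int_{\mathcal G}(\hat m(x)-m(x))^2f(x)\,dx,$$

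where the supremum is over all models (1) that satisfy Assumptions 1 and 2.

A kernel $M$ is *regular* if it is even, $\int M=1$, and $\sup_z|z|^j|M(z)|<\infty$ for every $j\ge0$.

**Assumption 3:** The seed $K$ is regular, nonnegative, and bounded away from zero near the origin.

The Gaussian, Epanechnikov and uniform seeds qualify. Then $M_1=K$, each $M_k$ is regular, and

$$\int z^jM_k(z)\,dz=0\quad(0<j<2k),\qquad \int z^4M_2(z)\,dz=-4\int z^4K(z)\,dz. \tag{4}$$

These follow from $\sum_sc_{k,s}s^j=0$ and $M_2(z)=\frac43K(z)-\frac16K(z/2)$.

We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $r,\rho,q,L,\sigma$ and any fixed kernels involved. We write $a\asymp b$ if also $b\lesssim a$. Bounds involving $n$ are asserted for large $n$. The positive and negative parts of $a$ are $a_+$ and $a_-$.

### 2.2 Nonnegative smooth functions

Let $\mathcal H^s$ consist of the functions with bounded derivatives up to order $d=\lceil s\rceil-1$, the last being Hölder of order $s-d$. By the standard embeddings (Triebel (1983)), our assumptions bound $f$ in $\mathcal H^r$ and $m$ in $\mathcal H^{\max\{r,2\}}$. For $0<h^r\le\varepsilon\le1$, define

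$$F=\varepsilon+f+\sum_{0<j<r,\ j\text{ even}}h^jf^{(j)}_+. \tag{5}$$

The first lemma collects inequalities of the type introduced by Glaeser (1963).

**Lemma 1** *Let $f\ge0$ lie in a fixed bounded subset of $\mathcal H^r$.*

*(a) $f(x+hz)\lesssim(1+|z|^r)F(x)$. For $0\le j<r$, $h^j|f^{(j)}|\lesssim F$ and $h^{j/2}|f^{(j)}|\lesssim\sqrt F$.*

*(b) If $r>6$, then $|f'|+f''_-+h|f'''|+hf^{(4)}_-\lesssim\sqrt F$.*

The second lemma limits how often a smooth function can move between levels. It is a covering version of the fact that roots of smooth functions have bounded variation; see Ghisi and Gobbino (2013) for that fact and its history.

**Lemma 2** *Let $g$ lie in a fixed bounded subset of $\mathcal H^s$, $s>0$, and let $b$ range over $b_0,2b_0,4b_0,\dots$ with $b_0>0$. Each set $\{x\in\mathcal G:b<g(x)\le2b\}$ can be covered by $N_b$ intervals on which $g\ge b/2$, in such a way that $\sum_bN_bb^{1/s}\lesssim1$ uniformly in $b_0$.*

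## 3 Local Constant Estimators

### 3.1 Attainable rates

We use Lee's trimming at the level $\varepsilon=1/(nh)$ and clip the result to the range of $m$:

$$\tilde m(x)=\max\Big\{-L,\ \min\Big\{L,\ \frac{\hat g(x)}{\max\{\hat f(x),\varepsilon\}}\Big\}\Big\}. \tag{6}$$

**Theorem 1** *Suppose Assumptions 1–3 hold. Let $h=n^{-1/(\beta+1)}$, so that $\varepsilon=h^\beta$. Then $\mathcal R(\tilde m)\lesssim n^{-\beta/(\beta+1)}$ in each of the following cases.*

*(a) $M=M_1$ and $\beta=\min\{r+2,4\}$.*

*(b) $M=M_k$ with $k\ge3$, and $\beta=\min\{r,6\}$.*

*(c) $r>6$, $2k\ge r$, $\beta=8(r-3)/(r-2)$, and*

$$M=M_k+h^{\beta/2-2}(M_1-M_k)+h^{\beta/2-3}(M_k-M_2). \tag{7}$$

For every $r$, one of these cases has $\beta=\gamma(r)$. Both coefficients in (7) tend to zero, so that kernel converges to $M_k$. Theorem 3 will show that it nevertheless gives a polynomially faster rate than $M_k$.

### 3.2 Lower bounds

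Fix a $C^\infty$ function $\varphi$ supported in $[-1,1]$, with $0\le\varphi\le c_0\le1/2$ and $\varphi=c_0$ on $[-3/4,3/4]$. Write $\langle G\rangle=\int G(y)\varphi(y)\,dy$.

A *profile* is a function $P$ with $0\le P\le1$ on $[-1,1]$ and $\|P\varphi\|_{\mathcal B^r_{\infty,q}}\le L/2$. It defines the design density $P\varphi+(1-\langle P\rangle)f_0$, where $f_0$ is a fixed density on $[2,\infty)$ with norm at most $L/2$. The norm of $\varphi(y)\cos(\omega y+\theta)$ is $O(1+\omega^r)$ for $\omega\ge0$. Hence all functions used as profiles below qualify once $c_0$ is a sufficiently small constant.

Given an estimator (2), fix $|x|\le1/2$ and $\lambda\ge1$. Write $z=y-x$, $W(y)=W(x,y)$ and $Z_t=W(X_t)\mathbf 1\{|X_t|\le1\}$. Put

$$S_0=\sum_tZ_t,\qquad S_1=\sum_tZ_t(e^{i\lambda(X_t-x)}-1),\qquad V=\sum_tZ_t^2,$$

$$\mathcal L(P)=\mathcal L_{x,\lambda}(P)=E\min\Big\{1,\frac{V+|S_1|^2}{S_0^2}\Big\}.$$

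The expectation is under the design defined by $P$. Such a minimum is read as 1 when the denominator is zero. For $s>0$ let

$$W_s=\max\{-s,\min\{s,W\}\},\qquad \Lambda(P,s)=n\langle W_s^2P\rangle/s^2.$$

The next lemma reduces the risk to these deterministic quantities.

**Lemma 3** *Let $\hat m$ have the form (2) and let $P$ be a profile.*

*(a) $\mathcal R(\hat m)\gtrsim\lambda^{-2\rho}\int_{-1/2}^{1/2}P(x)\mathcal L_{x,\lambda}(P)\,dx$.*

*(b) If $1/C_0\le\Lambda(P,s)\le C_0$, then, with a constant depending only on $C_0$,*

$$\mathcal L(P)\gtrsim\min\Big\{1,\frac{s^2+|T_1|^2}{T_0^2}\Big\},\qquad T_0=n\langle W_sP\rangle,\quad T_1=n\langle W_s(e^{i\lambda z}-1)P\rangle.$$

*(c) If $\mathcal L(P)<1/4$, then $\Lambda(P,s)=1$ for some $s>0$.*

Our main result shows that Theorem 1 cannot be improved within the class (2).

**Theorem 2** *Suppose Assumptions 1 and 2 hold, and let $\gamma$ be given by (3). Then*

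$$\inf_{W,\Phi}\mathcal R(\hat m)\asymp n^{-\gamma/(\gamma+1)},$$

*where the infimum is over all estimators of the form (2).*

The lower bound uses only Gaussian errors and regressions that equal a constant plus one low frequency sinusoid on $\mathcal G$. This is why the rate does not depend on $\rho$. The proof also applies when $\Phi$ is allowed to depend on $f$, so a better estimate of the denominator cannot help.

Fixing the kernel costs more.

**Theorem 3** *Suppose Assumptions 1 and 2 hold. Let $M$ be a fixed regular kernel, and let $h=h_n$ be nonrandom with $h\to0$ and $nh\to\infty$. Let $\hat m$ have the form (2) with $W(x,y)=M((y-x)/h)$ and any $\Phi$.*

*(a) $\mathcal R(\hat m)\gtrsim n^{-6/7}$. If $\int z^2M\ne0$, then $\mathcal R(\hat m)\gtrsim n^{-4/5}$.*

*(b) If $\int z^2M=0$ and $r\ge1/3$, then $\mathcal R(\hat m)\gtrsim n^{-r/(r+1)}$.*

Thus Theorem 1(b) is sharp for $r\ge1/3$, and raising $k$ beyond 3 does not improve the worst-case rate. Theorems 2 and 3(a) show that Theorem 1(a) is sharp for every $r$.

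## 4 An Example

This section is an informal account of the exponents and is not used in the proofs. Let $f(x)$ be proportional to $x^2$ near the origin, and suppose $\int z^2M=0$. Then $E\hat f(x)$ is essentially $f(x)$, so the denominator reproduces the zero of $f$. Its variance does not vanish there. It has order $h/n$, because the window reaches points where $f$ has order $h^2$.

The ratio is therefore uninformative on $|x|\le(h/n)^{1/4}$, a set with design probability of order $(h/n)^{3/4}$. Balancing this against the usual variance $1/(nh)$ gives $n^{-6/7}$. No bias enters this calculation.

Now give the scaled kernel a small second moment $\tau^2$. The denominator becomes proportional to $x^2+\tau^2$, and the cost of the zero falls to $h/(n\tau)$. The price is a squared bias $\tau^4$ elsewhere. Balancing $1/(nh)$, $h/(n\tau)$ and $\tau^4$ gives $n^{-8/9}$.

For finite $r$, a density such as $\omega^{-r}\sin^2(\omega x)$ has many zeros, which leads to the last line of (3). The fourth moment in (7) gives the corresponding protection at zeros of order four.

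## 5 Summary

Under Assumptions 1 and 2 we have found the best worst-case integrated risk of local constant estimators with a nonrandom weight function. It has four regimes and is always of larger order than $n^{-8/9}$. Signed kernels improve on the NW rate exactly when $r>4$. Fixed regular kernels can be optimal exactly when $r\le6$, and a vanishing correction of $M_k$ is optimal beyond that point. The results concern one regressor and worst-case designs. They do not cover cross-validated bandwidths or describe finite sample behavior.

## Appendix 1 - Proofs

### Lemma 1

*Proof.* (a) Since $f\ge0$, we have $f(x+hz)\le f(x+hz)+f(x-hz)$. Odd terms cancel in the Taylor expansion of the right side, and the remainder is $O(|hz|^r)$. This gives the first bound.

The Taylor polynomial of $z\mapsto f(x+hz)$ is therefore $O(F(x))$ on $[-1,1]$, and so are its coefficients. This is the second bound. The third follows because $f^{(j)}$ is bounded.

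(b) The inequalities $0\le f+f'z+Cz^2$ and $0\le f+f''z^2/2+Cz^4$ hold for all $z$. They give $|f'|+f''_-\lesssim\sqrt f$. For $z\ge h$, part (a) gives $f+|f'|z+|f''|z^2\lesssim Fz^2/h^2$. Expanding $f(x\pm z)\ge0$ and the sum of these two inequalities, we obtain

$$|f'''|z^3\lesssim Fz^2/h^2+z^4,\qquad f^{(4)}_-z^4\lesssim Fz^2/h^2+z^6.$$

Take $z=\sqrt F/h$ in the first bound if $F\ge h^4$, and $z^2=\sqrt F/h$ in the second if $F\ge h^6$. In the remaining cases, (a) gives $h|f'''|\lesssim F/h^2\le\sqrt F$ and $h|f^{(4)}|\lesssim F/h^3\le\sqrt F$, respectively. □

### Lemma 2

*Proof.* Only $b<\|g\|_\infty$ matters. Divide the line into intervals of length $cb^{1/s}$, and call those that meet $\{x\in\mathcal G:b<g\le2b\}$ the cells of level $b$. If $c$ is small, then on each cell $Q$ the function $g$ is within $b/8$ of a Taylor polynomial $T$ of degree less than $s$.

The set $\{T\ge3b/4\}\cap Q$ consists of a bounded number of intervals. It contains $\{g>b\}\cap Q$, and $g\ge b/2$ on it. It remains to bound the total length of the cells of all levels.

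We have $\sup_Q|T|\ge7b/8$. By Markov's inequality for polynomials, $Q$ contains an interval $Q'$ with $|Q'|\gtrsim|Q|$ on which $|T|\ge b/2$, and hence $|g|\ge3b/8$. Let $Q''$ be the middle third of $Q'$.

If $C$ is large, no cell of level $b'\le b/C$ meets $Q''$. Indeed, such a cell would lie in $Q'$ and contain a point where $|g|\le2b'<3b/8$. Thus the intervals $Q''$ have bounded overlap. They lie in a fixed bounded set, so $\sum|Q|\lesssim\sum|Q''|\lesssim1$. □

### Theorem 1

*Proof.* Put

$$D(x)=\int M(z)f(x+hz)\,dz,\qquad B(x)=\int M(z)[m(x+hz)-m(x)]f(x+hz)\,dz,$$

$$U(x)=\varepsilon^2+\varepsilon\int M^2(z)f(x+hz)\,dz.$$

The variables $\hat f(x)$ and $\hat g(x)-m(x)\hat f(x)$ have means $D$ and $B$, and variances $O(U)$. We claim that

$$E(\tilde m(x)-m(x))^2\lesssim\min\{1,(B^2+U)/D_+^2\}. \tag{8}$$

The error is at most $2L$, which settles the case $D<2\varepsilon$. If $D\ge2\varepsilon$, then on $\{\hat f\ge D/2\}$ the error is at most $2|\hat g-m\hat f|/D$. The complement has probability $O(U/D^2)$. This proves (8).

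*Case (a).* We use only Hölder bounds, so we may suppose $r\le2$ and $\varepsilon=h^{r+2}$. Divide the line into intervals $Q$ of length $ch$, with $c$ small. For $x\in Q$, Assumption 3 gives $D(x)\gtrsim h^{-1}\int_Qf$. Hence $\int_{\mathcal G}f/D\lesssim1$. Since $U\lesssim\varepsilon^2+\varepsilon D$, we have $\min\{1,U/D^2\}\lesssim\varepsilon/D$. This term contributes $O(\varepsilon)$ to the risk.

Next, $D=f+O(h^r)$. Where $f\ge Ch^r$ with $C$ large, we have $D\ge f/2$ and

$$|B|\lesssim h^2|f'|+h^{1+r}+h^2f.$$

The first term is absent if $r\le1$. If $r>1$, the inequality $0\le f+f'z+O(|z|^r)$ gives $|f'|\lesssim f^{1-1/r}$. In either case $fB^2/D^2\lesssim h^{r+2}$.

Where $f<Ch^r$, the Cauchy–Schwarz inequality and Lemma 1(a), applied with $h^r$ in place of $\varepsilon$, give

$$B^2\lesssim h^2D\int z^2K(z)f(x+hz)\,dz\lesssim h^{r+2}D.$$

So $fB^2/D^2\lesssim\varepsilon f/D$ there. Integration proves (a).

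*Cases (b) and (c).* In (b) we may suppose $r\le6$ and $\beta=r$. In both cases $h^r\le\varepsilon$, and $M$ is regular uniformly in $n$. Lemma 1(a) gives $U\lesssim\varepsilon F$. With $\mu_j=h^j\int z^jM/j!$,

$$D=f+\sum_{0<j<r}\mu_jf^{(j)}+O(\varepsilon),\qquad |B|\lesssim\varepsilon+\sum_{0<j<r}|\mu_j|\sum_{0\le l<j}|f^{(l)}|.$$

In (b) all these $\mu_j$ vanish. In (c) the odd ones vanish, and (4) gives

$$\mu_2\asymp\sqrt\varepsilon,\qquad\mu_4\asymp h\sqrt\varepsilon,\qquad|\mu_j|\lesssim h^{j-3}\sqrt\varepsilon\le h^{j/2}\sqrt\varepsilon\quad(6\le j<r).$$

Let $\bar\mu_j=\mu_j$ for $j=2,4$ in case (c), and $\bar\mu_j=0$ otherwise. Put $G=f+\sum_j\bar\mu_jf_+^{(j)}$. Lemma 1 gives $|B|+|D-G|\lesssim\sqrt{\varepsilon F}$. By (8), the risk is at most a constant times

$$\int_{\mathcal G}\frac{f\,\varepsilon F}{\varepsilon F+G^2}.$$

The integrand is subadditive in $F$, so we treat the terms of (5) separately. The terms $\varepsilon$ and $f$ give integrands at most $\varepsilon$. So does the term $h^jf^{(j)}_+$ wherever it is at most $\varepsilon$.

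For the rest, fix an even $j\in(0,r)$. Apply Lemma 2 with $g=f^{(j)}$, $s=r-j$ and $b_0=\varepsilon h^{-j}$. On $\{b<f^{(j)}\le2b\}$ the integrand is at most

$$2\varepsilon h^jb\,\frac f{f^2+\zeta^2},\qquad \zeta^2=\varepsilon h^jb+\bar\mu_j^2b^2.$$

We use the sublevel set estimate (see Carbery et al. (1999)): on an interval where $f^{(j)}\ge b/2$, the set $\{|f|\le y\}$ has measure at most $C_j(y/b)^{1/j}$. Sum this over $y=\zeta,2\zeta,4\zeta,\dots$ and use $j\ge2$. Each covering interval then contributes $O(\varepsilon h^j(b/\zeta)^{1-1/j})$. By Lemma 2 it suffices to prove

$$h^j\Big(\min\Big\{\frac b{\varepsilon h^j},\frac1{\bar\mu_j^2}\Big\}\Big)^{(j-1)/(2j)}\lesssim b^{1/(r-j)}\qquad(\varepsilon h^{-j}\le b\lesssim1). \tag{9}$$

Both sides are piecewise powers of $b$, so we check the endpoints and the break point. At $b=\varepsilon h^{-j}$ the left side is at most $h$, and the right side is at least $h$.

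If $\bar\mu_j=0$, then (9) holds at $b\asymp1$ provided $\beta\le j(j+1)/(j-1)$. This fraction is at least 6 for every even $j$ and exceeds 8 for $j\ge6$. That covers (b), and $j\ge6$ in (c).

For $j=2,4$ in (c), the break point is $b\asymp h^2$, and the left side is constant beyond it. At that point the requirement for $j=2$ is $2-\beta/4\ge2/(r-2)$, which holds with equality. For $j=4$ the requirement is $4-3(\beta+2)/8\ge2/(r-4)$. It holds because

$$4-\frac{3(\beta+2)}8-\frac2{r-4}=\frac{(r-6)(r+4)}{4(r-2)(r-4)}>0.\qquad\square$$

### Lemma 3

*Proof.* (a) Take independent $N(0,\sigma^2)$ errors. Let $\chi_0$ be smooth, equal to 1 on $[-1,1]$, and zero outside $[-2,2]$. For small $c$, the regressions

$$m_\xi(y)=c\lambda^{-\rho}\chi_0(y)(\xi_0+\xi_1\cos\lambda y+\xi_2\sin\lambda y),\qquad\xi\in[-1,1]^3,$$

satisfy Assumption 2. Give $\xi$ the uniform distribution.

Fix $x$ and the design points, and let $\ell=\min\{1,(V+|S_1|^2)/S_0^2\}$. Since $\sqrt\ell\,|S_0|\le\sqrt V+|S_1|$, there is a complex $\zeta$ with $|\zeta|\le1$ and $|\sqrt\ell\,S_0+\operatorname{Re}(\zeta S_1)|\le\sqrt V$. The function

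$$\tfrac14\big[\sqrt\ell+\operatorname{Re}\{\zeta(e^{i\lambda(y-x)}-1)\}\big]$$

has a coefficient vector $\Delta\in[-\frac12,\frac12]^3$ in the basis $1,\cos\lambda y,\sin\lambda y$.

For $\xi\in[-\frac12,\frac12]^3$, compare $m_\xi$ and $m_{\xi+\Delta}$. Design points outside $[-1,1]$ lie where both vanish. So the two conditional laws of $S(x)$ are normal, with a common variance of at least $\sigma^2V$ and means that differ by $O(\sqrt V)$. They coincide if $V=0$. Their total variation distance is thus bounded away from 1.

The two values of $m(x)$ differ by $c\lambda^{-\rho}\sqrt\ell/4$. By Le Cam's two-point argument (Tsybakov (2009), Chapter 2), the two conditional mean squared errors have sum $\gtrsim\lambda^{-2\rho}\ell$. Integrate over $\xi$, then over the design, and then over $x$.

(b) The sum $\sum_t\min\{1,Z_t^2/s^2\}$ has mean $\Lambda=\Lambda(P,s)$ and second moment at most $\Lambda+\Lambda^2$. By the Paley–Zygmund inequality, $V\ge\Lambda s^2/2$ with probability at least $\Lambda/(4+4\Lambda)$.

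The number $R$ of indices with $|Z_t|>s$ has mean at most $\Lambda$. The versions of $S_0,S_1$ formed with $W_s$ have means $T_0,T_1$ and variances at most $4\Lambda s^2$. They differ from $S_0,S_1$ by at most $2\sqrt{RV}$. By the Markov and Chebyshev inequalities, with probability bounded away from zero,

$$V\gtrsim s^2,\qquad|S_0-T_0|+|S_1-T_1|\lesssim\sqrt V.$$

On this event $s^2+|T_1|^2\lesssim V+|S_1|^2$ and $S_0^2\lesssim T_0^2+V$. The bound follows.

(c) The function $\Lambda(P,\cdot)$ is continuous, with limits $n\langle\mathbf 1\{W\ne0\}P\rangle$ at zero and 0 at infinity. If the first limit is at most 1, then all $Z_t$ vanish with probability at least $(1-1/n)^n\ge1/4$. In that case $\mathcal L(P)\ge1/4$. □

### Theorem 2

*Proof.* Theorem 1 gives the upper bound. For the lower bound put $N=n^{1/(\gamma+1)}$ and $\varepsilon=N^{-\gamma}=N/n$. Suppose that along a subsequence there are estimators (2) with

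$$\mathcal R(\hat m)\le\eta\varepsilon,\qquad\eta=\eta_n\to0.$$

We derive a contradiction for $r\le2$ and for $r\ge4$. The case $2<r<4$ follows by using the designs constructed for $r=4$. Note that multiplying $W(x,\cdot)$ by a nonzero constant does not change $\mathcal L$.

**Part I: $r\le2$.** Take $\lambda=1$, $a=N^{-r}/3$, and

$$P_{j,\theta}(y)=a(2+\cos(jy+\theta)),\qquad j=0,\dots,\lfloor N\rfloor,\quad\theta\in\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}.$$

By Lemma 3(a) there is an $x$ at which

$$N\mathcal L(2a)+\sum_{j,\theta}\mathcal L(P_{j,\theta})\lesssim\eta/N.$$

Choose $s$ with $\Lambda(2a,s)=1$. Lemma 3(b) shows that $\langle W_s\rangle\ne0$, so we may rescale to make $\langle W_s\rangle=1$. Since $s^2=2na\langle W_s^2\rangle$, it also gives $\langle W_s^2\rangle\lesssim\eta naN^{-2}\lesssim\eta N$.

Let $b_j=\langle W_se^{ijz}\rangle$. For the profile $P_{j,\theta}$ we have $\Lambda\in[\frac12,\frac32]$ and $|T_0|\le na(2+|b_j|)$. The average of $e^{-i(jx+\theta)}T_1$ over the four values of $\theta$ is $na(b_{j+1}-b_j)/2$. Therefore $d_j=|b_{j+1}-b_j|/(2+|b_j|)$ satisfies $\sum_j\min\{1,d_j^2\}\lesssim\eta/N$, and so $\sum_jd_j\lesssim\sqrt\eta$.

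Starting from $b_0=1$, induction gives $|b_j-1|\le1/2$ for all $j\le N$. Bessel's inequality now yields the contradiction

$$N/4\le\sum_j|b_j|^2\le2\pi\langle W_s^2\rangle\lesssim\eta N.$$

**Part II: $r\ge4$.** We test $W$ against designs of the forms $\sin^2$ and $\sin^4$ at successively doubled frequencies. The first kind controls the noise. The second carries a bound on the denominator from one frequency to the next.

*Step 1: designs.* Let $\kappa=1/10$ and $\lambda\in[1,2]$. If $r>6$, put $\alpha=2/(r-2)<1/2$, so that $\gamma=8-4\alpha$. For each power of two $A\in[1,2N]$, define

$$(\Omega,v)=\begin{cases}(NA^{-1/2},\ A^{4/5-r/3}),&4\le r\le6,\\(N^\alpha,\ A^{4/5}N^{4\alpha-4}),&r>6.\end{cases}$$

In both cases $v^{3/2}=A^{1+2\kappa}\varepsilon\Omega^r$ and $\sqrt\varepsilon\,\Omega^2\le v\le1$. Also $v\to0$ if $A\to\infty$.

Let $2^J\le\Omega<2^{J+1}$. For levels $0\le j\le J$, with $d=J-j$, put

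$$\omega_j=2^j\lambda,\quad a_j=\tfrac1{20}\Omega^{-r}2^{7d/2},\quad v_j=4^{-d}v,\quad w_j=2^{-\kappa d}v_j,\quad\beta_j=(2^dA)^\kappa.$$

Add a level $j=-1$ with the same parameters as level 0, except that $a_{-1}=1/20$. Substitution gives $a_j\le1/20$, $a_j\omega_j^r\lesssim1$, $v_j^2\le w_j\le v_j$, and

$$\sqrt\varepsilon\le v_0,\qquad a_0\sqrt{N/A}\le A^{-1/4},\qquad \frac{A\beta_j^2\varepsilon}{a_j}\le\frac{20w_j^2}{\sqrt{v_j}}\le20w_j^{3/2}. \tag{10}$$

For the second inequality use $a_0\le\Omega^{7/2-r}$. For the third, the two sides are $20v^{3/2}2^{-3.3d}$ and $20v^{3/2}2^{-3.2d}$ when $j\ge0$, and $a_{-1}\ge a_0$.

Let $p_{j,\theta}(y)=\sin^2(\omega_jz/2+\theta)$ and $p_j=p_{j,0}$. For $l=1,2$, take $b=v_j$ and $b=w_j$ respectively, and define

$$I_{j,l}=\int_{-\pi/2}^{\pi/2}\int_{b/4}^{1/(2a_j)}\Big(\frac bt\Big)^{1/(2l)}\mathcal L\big(a_j(p_{j,\theta}^l+t)\big)\,dt\,d\theta.$$

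Since $\theta$ runs over a full period, the family of designs being averaged does not depend on $x$. Each profile is at least $a_jt$, and $\int_{b/4}^\infty(b/t)^{1/(2l)}dt/t\lesssim1$. So Lemma 3(a) gives $\int_{-1/2}^{1/2} a_jI_{j,l}\,dx\lesssim\eta\varepsilon$. The same bound holds for the integral of $\mathcal L(1)$.

The sum of $1/\beta_j$ over all $A$ and $j$ is bounded. By Fubini's theorem and Markov's inequality, there are a point $x$ and a set $\mathcal E\subset[1,2]$ of measure at least $1/2$ such that

$$\mathcal L(1)\lesssim\eta\varepsilon,\qquad I_{j,l}\lesssim\eta\beta_j\varepsilon/a_j\qquad\text{for all }A,j,l\text{ and all }\lambda\in\mathcal E. \tag{11}$$

Fix this $x$. All estimates below are uniform in $j$ and in $\lambda\in\mathcal E$.

*Step 2: truncation.* Choose $s^\circ$ with $\Lambda(1,s^\circ)=1$ and write $W_\circ=W_{s^\circ}$. As in Part I, rescale so that $\langle W_\circ\rangle=1$. Then $(s^\circ)^2=n\langle W_\circ^2\rangle\ge n>N^2$. Lemma 3(b) and (11) give

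$$\langle W_\circ^2\rangle\lesssim\eta N,\qquad|\langle W_\circ(e^{i\lambda z}-1)\rangle|\le\sqrt\varepsilon. \tag{12}$$

For $N\le s\le s^\circ$ it follows that

$$\langle|W_s-W_\circ|\rangle\le\langle|W_\circ|\mathbf 1\{|W|>N\}\rangle\le\langle W_\circ^2\rangle/N\lesssim\eta. \tag{13}$$

In particular $\langle W_s\rangle=1+o(1)$. So $H=\langle W_N^2\rangle$ satisfies $1/2\le H\lesssim\eta N$. From now on fix the $A$ with $N/(2A)<H\le N/A$. It does not depend on $\lambda$, and $A\to\infty$.

If $a_jw_j\le P\le1$, then $\Lambda(P,s^\circ)\le1$, while (10) gives

$$\Lambda(P,N)\ge\frac{a_jw_j}{2A\varepsilon}\ge\frac1{40\sqrt{w_j}}>1.$$

By (13), $\langle\mathbf 1\{0<|W|\le N\}\rangle>0$, so $\Lambda(P,\cdot)$ is strictly decreasing on $[N,\infty)$. Thus there is a unique $s(P)\in[N,s^\circ]$ with $\Lambda(P,s(P))=1$. It is increasing and continuous in $P$. For $c\ge1$ we have $\Lambda(cP,\sqrt c\,s)\ge\Lambda(P,s)$, so $s(cP)\ge\sqrt c\,s(P)$ whenever $cP\le1$. By definition,

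$$s(P)^2=n\langle W_{s(P)}^2P\rangle\ge n\langle W_N^2P\rangle,\qquad n\langle\mathbf 1\{|W|>s(P)\}P\rangle\le1. \tag{14}$$

The second inequality lets us change the truncation level:

$$n\langle|W_s-W_{s(P)}|P\rangle\le s\qquad\text{for }s\ge s(P). \tag{15}$$

Define

$$s_j=s\big(a_j(p_j+v_j)\big),\qquad\nu_j=\frac{s_j}{na_j},\qquad\psi_j=\langle W_{s_j}p_j\rangle.$$

*Step 3: one level.* Fix $j$, $l$ and the corresponding $b$. Write $a,p,p_\theta$ for $a_j,p_j,p_{j,\theta}$. For $b\le t\le1/(8a)$ put

$$\bar s(t)=s(a(p^l+t)),\qquad\nu(t)=\frac{\bar s(t)}{na},\qquad D_t(\theta)=\langle W_{\bar s(t)}p_\theta^l\rangle,\qquad\tau(t)=\min\{t^{1/(2l)},\tfrac13\}.$$

Let $C_1=2+5\sum_{d\ge0}2^{-\kappa d}$.

**Claim.** *Suppose $\psi_j\le C_1v_j$. If $l=2$, suppose also that $\nu_j\le w_j$ and $\langle W_{s_j}p^2\rangle\le0$. Then*

$$I_{j,l}\gtrsim b^{1/(2l)}\min\{b,\nu(b)^2/b\}. \tag{16}$$

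*If in addition $D_b(0)<-b$, then*

$$I_{j,l}\gtrsim b^{1/(2l)}\min\{b,\nu(b)\}. \tag{17}$$

To prove this, let $t$ be the least number in $[b,1/(8a)]$ such that

$$D_t(\theta)\ge-t\qquad\text{for all }|\theta|\le\tau(t). \tag{18}$$

Such a number exists. For $j\ge0$, (13) and (10) give $|D_t|\le\sqrt H+o(1)=o(1/a)$ throughout the range. For $j=-1$, (12) and (13) give $D_t(\theta)=\sin^2\theta+o(1)$. If $t>b$, continuity forces equality in (18) at some $\theta$. Write $\tau=\tau(t)$ and $\nu=\nu(t)$.

We first bound $D_t$ from above. We have $\frac12(p_\theta^l+p_{-\theta}^l)=\sin^{2l}\theta+Q$, where

$$Q=\begin{cases}p\cos2\theta,&l=1,\\(6\cos^2\theta-2\sin^2\theta)\,p\sin^2\theta+p^2\cos4\theta,&l=2.\end{cases}$$

For $|\theta|\le\tau$ the coefficients of $p$ and $p^2$ are nonnegative, and $Q\lesssim\min\{p,p^l+t\}$. The hypotheses give $\langle W_{s_j}Q\rangle\le Ct$. For $l=2$ this uses $\theta^2v_j\le\sqrt{tw_j}\le t$.

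Apply (15) at the smaller of the levels $s_j$ and $\bar s(t)$. Replacing $s_j$ by $\bar s(t)$ then changes $\langle W_{s_j}Q\rangle$ by $O(\max\{\nu_j,\nu\})$. Here $\nu_j\le\nu$ if $l=1$, and $\nu_j\le t$ if $l=2$. Hence $D_t(\theta)+D_t(-\theta)\le C(t+\nu)$. With (18), this gives

$$|D_t(\theta)|\lesssim t+\nu\qquad(|\theta|\le\tau). \tag{19}$$

Let $|\theta|\le\tau$ and $t'\in[t/4,4t]$. Since $|\sqrt{p_\theta}-\sqrt p|\le|\theta|$, we have $p_\theta^l+t'\asymp p^l+t$. So Lemma 3(b) applies with $s=\bar s(t)$ and gives

$$\mathcal L(a(p_\theta^l+t'))\gtrsim\min\Big\{1,\frac{\nu^2}{(D_t(\theta)+t'\langle W_{\bar s(t)}\rangle)^2}\Big\}. \tag{20}$$

If $t=b$, integrating (20) and using (19) proves (16).

Now suppose $t>b$, which is the case whenever $D_b(0)<-b$. We show that

$$I_{j,l}\gtrsim\tau\,(b/t)^{1/(2l)}\min\{t,\nu\}. \tag{21}$$

For $\nu\ge t$ this follows from (19) and (20). For $\nu<t$, note that $D_t(\theta)/\cos^{2l}\theta$ is a polynomial of degree at most $2l$ in $\tan\theta$. Markov's polynomial inequality and (19) give $|D_t'|\lesssim t/\tau$ on $[-\tau,\tau]$. Since $D_t$ attains $-t$, it lies in $[-t,-t/2]$ on an interval of length $\gtrsim\tau$.

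For each $\theta$ in that interval, the denominator in (20) vanishes at some $t^*\in[t/4,2t]$. Thus the right side of (20) is $\gtrsim1$ for $t'\in[t^*,t^*+\nu]$. This proves (21).

If $t\le2$, then $\tau\asymp t^{1/(2l)}$ and $\nu\ge\nu(b)$. If $t>2$, then $\tau=1/3$ and $p^l+t\ge\frac t2(p^l+b)$, so $\nu\ge\sqrt{t/2}\,\nu(b)$. In both cases (21) implies (17), which implies (16). The claim is proved.

*Step 4: induction over levels.* Suppose $\psi_j\le C_1v_j$. Combining (16) for $l=1$ with (11) and (10) gives

$$\min\{v_j^2,\nu_j^2\}\lesssim\eta\beta_j\varepsilon\sqrt{v_j}/a_j\lesssim\eta w_j^2.$$

Since $w_j\le v_j$ and $\eta\to0$, we conclude that

$$\nu_j\le w_j,\qquad a_j\nu_j^2\lesssim\eta\beta_j\varepsilon\sqrt{v_j}. \tag{22}$$

We next show that

$$\langle W_{s_j}p_j^2\rangle\ge-2w_j. \tag{23}$$

If not, the claim applies with $l=2$ and $b=w_j$. Since $p_j^2+w_j\le p_j+v_j$, (15) gives $D_b(0)<-2w_j+\nu_j\le-b$. By (14), $\nu(b)^2\ge w_jH/(na_j)\ge w_j\varepsilon/(2Aa_j)$. Then (17) and (10) give

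$$I_{j,2}\gtrsim\min\Big\{w_j^{5/4},\Big(\frac{w_j^{3/2}\varepsilon}{Aa_j}\Big)^{1/2}\Big\}\gtrsim\frac{\beta_j\varepsilon}{a_j}.$$

This contradicts (11), so (23) holds.

For $0\le j<J$ we have $p_{j+1}=4p_j-4p_j^2$. Also $s_{j+1}\le s_j$, because $a_{j+1}(p_{j+1}+v_{j+1})\le a_j(p_j+v_j)$. By (15), (22) and (23),

$$\psi_{j+1}\le4\psi_j+8w_j+2^{7/2}\nu_j\le4\psi_j+20w_j.$$

Dividing by $v_{j+1}=4v_j$ gives

$$\psi_{j+1}/v_{j+1}\le\psi_j/v_j+5\cdot2^{-\kappa(J-j)}. \tag{24}$$

To start the induction, (12) and (15) give

$$\psi_{-1}\le\langle W_\circ p_0\rangle+20s^\circ/n\le\sqrt\varepsilon\le v_0=v_{-1}.$$

So (22) holds at level $-1$. Since $s_0\le s_{-1}$, the Cauchy–Schwarz inequality, (14), (22) and (10) yield

$$|\psi_0-\psi_{-1}|\le\langle|W_{s_{-1}}|\mathbf 1\{|W|>s_0\}p_0\rangle\le(a_{-1}\nu_{-1}^2/a_0)^{1/2}\lesssim\sqrt\eta\,w_0.$$

Thus $\psi_0\le2v_0$. By (24), $\psi_j\le C_1v_j$ at every level. In particular (22) holds at level $J$.

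*Step 5: the contradiction.* By (13), (14) and (22), every $\lambda\in\mathcal E$ satisfies

$$\langle W_Np_J\rangle\le C_1v+O(\eta)=o(1),\qquad\langle W_N^2p_J\rangle\le\Gamma:=\min\{H,NA^\kappa\sqrt v\}.$$

Let $\chi(z)$ be the average of $1-2p_J=\cos(2^J\lambda z)$ over $\lambda\in\mathcal E$. Then

$$\langle W_N\chi\rangle\ge\tfrac12,\qquad\langle W_N^2(1-\chi)\rangle\le2\Gamma.$$

Plancherel's theorem gives $\int\chi^2\lesssim1/\Omega$. Moreover $1-\chi(z)\gtrsim\min\{1,\Omega^2z^2\}$. Indeed, for a small absolute $c$, the set of $\lambda\in[1,2]$ with $\sin^2(\lambda T)<c\min\{1,T^2\}$ has measure at most $1/4$ for every $T$.

Carlson's (1934) inequality states that $(\int|G|)^4\le C\int G^2\int z^2G^2$. Apply it to $W_N\varphi$ restricted to $|z|\le1/\Omega$, and apply the Cauchy–Schwarz inequality on the complement. This gives

$$\tfrac12\le\langle W_N\chi\rangle\lesssim(H\Gamma/\Omega^2)^{1/4}+(\Gamma/\Omega)^{1/2}. \tag{25}$$

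If $r\le6$, then $\Gamma\le H\le\Omega A^{-1/2}$. If $r>6$, then $\Gamma\le A^{1/2}N^{2\alpha-1}$, so $H\Gamma/\Omega^2\le A^{-1/2}$ and $\Gamma/\Omega\le\sqrt2N^{\alpha-1/2}$. In both cases the right side of (25) tends to zero, which is a contradiction. □

### Theorem 3

*Proof.* Let $\varsigma^2=n\langle W^2P\rangle$. If $\varsigma\gtrsim1$, apply Lemma 3(b) with $s=\max\{\varsigma,\|M\|_\infty\}$. Then $W_s=W$, and

$$\mathcal L(P)\gtrsim\min\{1,(\varsigma^2+|T_1|^2)/T_0^2\}. \tag{26}$$

First take $P=1$. Then $\varsigma^2\asymp T_0\asymp nh$, so $\mathcal R(\hat m)\gtrsim1/(nh)$. If $\int z^2M\ne0$, the choice $\lambda=1$ gives $|T_1/T_0|\asymp h^2$. Hence $\mathcal R(\hat m)\gtrsim h^4+1/(nh)\gtrsim n^{-4/5}$.

Assume from now on that $\int z^2M=0$. Choose $\xi>0$ with $\int M(z)e^{i\xi z}dz\ne1$. Taking $P=1$ and $\lambda=\xi/h$ gives $\mathcal R(\hat m)\gtrsim h^{2\rho}$. So it suffices to consider those $n$ for which $h\le n^{-1/(2\rho)}$. For these $n$ and $|x|\le1/2$, regularity of $M$ shows that replacing $\varphi$ by $c_0$ changes $T_0$ and $\varsigma^2$ by $o(1)$ in the calculations below. We take $\lambda=1$.

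(a) If $h\le n^{-1/7}$, the bound $1/(nh)$ suffices. Otherwise take $P(y)=y^2$. For $|x|\le(h/n)^{1/4}\le h$,

$$\varsigma^2\asymp nh^3\ge1,\qquad T_0=c_0nhx^2+o(1)=O(\varsigma).$$

By (26) and Lemma 3(a), $\mathcal R(\hat m)\gtrsim(h/n)^{3/4}\ge n^{-6/7}$.

(b) Put $\Theta=nh^{r+1}$. If $\Theta\le1$, the bound $1/(nh)$ again suffices, so suppose $\Theta>1$.

The function $\psi(\xi)=\int M(z)\sin^2(\xi z)\,dz$ is $O(\xi^4)$ at zero and tends to $1/2$ at infinity. Hence $\psi(2\xi)>4\psi(\xi)$ for some $\xi>0$. Otherwise we would have $\psi(\xi)\le4^j\psi(2^{-j}\xi)\to0$ for every $\xi$. For this $\xi$,

$$b:=-\int M(z)\sin^4(\xi z)\,dz=\psi(2\xi)/4-\psi(\xi)>0.$$

Take $P(y)=ch^r(\sin^4(\xi y/h)+b)$ with $c$ small. Then $\varsigma^2\asymp\Theta$ and $T_0=cc_0\Theta D(\xi x/h)+o(1)$, where

$$D(\theta)=\int M(z)\sin^4(\xi z+\theta)\,dz+b.$$

This is an even trigonometric polynomial with period $\pi$ and $D(0)=0$. So $|D(\theta)|\lesssim\sin^2\theta$. By (26), $\mathcal L(P)\gtrsim1$ wherever $\sin^2(\xi x/h)\le\Theta^{-1/2}$. These points form a subset of $[-\frac12,\frac12]$ of measure $\gtrsim\Theta^{-1/4}$. Therefore

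$$\mathcal R(\hat m)\gtrsim h^r\Theta^{-1/4}=n^{-r/(r+1)}\Theta^{r/(r+1)-1/4}\ge n^{-r/(r+1)},$$

where the last step uses $r\ge1/3$. □

## Appendix 2 - Table

**Table 1.** The exponent $a$ in the best worst-case risk $n^{-a}$ under Assumptions 1–3, from Theorems 1–3. In the two middle columns the bandwidth is nonrandom, with $h\to0$ and $nh\to\infty$.

| Smoothness of $f$ | $M_1$ (NW) | $M_k$, $k\ge3$ | All estimators (2) |
|---|---|---|---|
| $1/3\le r\le2$ | $(r+2)/(r+3)$ | $r/(r+1)$ | $(r+2)/(r+3)$ |
| $2\le r\le4$ | $4/5$ | $r/(r+1)$ | $4/5$ |
| $4\le r\le6$ | $4/5$ | $r/(r+1)$ | $r/(r+1)$ |
| $r\ge6$ | $4/5$ | $6/7$ | $(8r-24)/(9r-26)$ |
| Limit as $r\to\infty$ | $4/5$ | $6/7$ | $8/9$ |

## References

Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12(4):981–1015.

Carlson, F. (1934). Une inégalité. *Arkiv för Matematik, Astronomi och Fysik*, 25B(1):1–5.

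Comte, F. and Marie, N. (2021). On a Nadaraya-Watson estimator with two bandwidths. *Electronic Journal of Statistics*, 15(1):2566–2607.

Doukhan, P. and Lang, G. (2009). Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, 15(4):1259–1286.

Fan, J. (1992). Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, 87(420):998–1004.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, 14(1):1–27.

Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze*, 12(4):1001–1021.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13(2):203–210.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

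Hall, P., Marron, J. S., Neumann, M. H., and Titterington, D. M. (1997). Curve estimation when the design density is low. *Annals of Statistics*, 25(2):756–770.

Lee, N. K. (2014). A class of local constant kernel estimators for a regression in a Besov space. Working Paper 14-11, Department of Economics, University of Colorado Boulder.

Mynbaev, K. and Martins-Filho, C. (2010). Bias reduction in kernel density estimation via Lipschitz condition. *Journal of Nonparametric Statistics*, 22(2):219–235.

Nadaraya, E. A. (1964). On estimating regression. *Theory of Probability & Its Applications*, 9(1):141–142.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Annals of Statistics*, 44(1):255–287.

Triebel, H. (1983). *Theory of Function Spaces.* Birkhäuser.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

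Watson, G. S. (1964). Smooth regression analysis. *Sankhyā, Series A*, 26(4):359–372.
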